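# Lifted Inference with Regular Path Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted first-order model counting (WFOMC) takes time polynomial in the domain size for $\mathbf C^2$, the two-variable logic with counting quantifiers. Van Bremen and Kuželka extended this result to a tree axiom, and asked what happens for recursive languages such as regular path queries. Given a finite set $\mathcal L$ of regular languages, we add operators to $\mathbf C^2$ stating that an element starts or ends a directed walk labelled in a language of $\mathcal L$. The operators may be repeated and nested, and walks may use silent edges. We prove a decidable dichotomy for these logics. If $\mathcal L$ avoids one pattern, which encodes two independent reachability relations, then every sentence has a polynomial-time algorithm. Otherwise some sentence with two operators is $\#\mathsf P_1$-hard, with the weights given as input. We also construct a single regular path query whose probability on a random labelled graph is $\#\mathsf P_1$-hard to compute, given one edge probability per label.

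**Keywords:** lifted inference, weighted model counting, regular path queries, dichotomy

## 1. Introduction

The *weighted first-order model counting* problem (WFOMC) takes a sentence, weights for its predicates and a number $n$, and returns the total weight of the models on $[n]=\{1,\dots,n\}$. Inference in statistical-relational models reduces to it, and so do many enumeration problems. For a fixed sentence, it can be solved in time polynomial in $n$ when the sentence has two variables [1, 2], even with counting quantifiers [3]. With three variables it can be $\#\mathsf P_1$-hard [4].

Van Bremen and Kuželka [5] took these upper bounds beyond first-order logic by allowing an axiom that forces a relation to be a tree. They asked which other axioms can be added. They also observed that dichotomies for recursive queries, including *regular path queries*, are known for probabilistic databases [6]. They left open the problem of finding upper or lower bounds for WFOMC in such languages.

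We address this problem for regular path queries. View some binary predicates as the labelled edges of a directed graph, one of them being *silent*, that is, labelled by the empty word. For a finite set $\mathcal L$ of regular languages, the logic $\mathbf C^2[\mathcal L]$ can say that $x$ is reached from, or reaches, a definable set along a walk labelled in some $L\in\mathcal L$. It may do so any number of times. We prove the following.

- If $\mathcal L$ is not *crossing*, then every sentence of $\mathbf C^2[\mathcal L]$ has a polynomial-time WFOMC algorithm (Theorem 3). Roughly, $\mathcal L$ is crossing if there are words $e,f$ such that, among all products of $e$ and $f$, one query recognises the powers of $e$ and another recognises the powers of $f$. This condition is decidable.
- If $\mathcal L$ is crossing, then some sentence of $\mathbf C^2[\mathcal L]$ is $\#\mathsf P_1$-hard (Theorem 4).
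- One fixed regular path query is $\#\mathsf P_1$-hard by itself, with no accompanying sentence and no silent edges (Theorem 6).

The weights are part of the input in both lower bounds, as in [10].

The tractable side contains the tree, connectivity and strong connectivity axioms. It also contains every regular constraint on the lengths of walks in one relation, modular constraints on labels, and simultaneous reachability in a chain of relations. For example, $\{(aa)^*,\,(a+b)^*b\,a^*\}$ is tractable, whereas $\{a^*b^*\}$ and $\{(ab)^*\}$ are hard.

Most of the work lies in the upper bound. A path query is reachability in the product of the graph with an automaton. One edge of the graph gives several correlated edges of the product, so the known algorithms for a single relation do not apply. We instead guess the answers to the queries and cancel the wrong guesses by inclusion–exclusion over certain strongly connected subgraphs. When $\mathcal L$ is not crossing, any two such subgraphs are nested or disjoint, even if they come from different queries. This makes dynamic programming possible.

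## 2. Related Work

After [5], polynomial-time algorithms were found for $\mathbf C^2$ with a linear order [7], with an acyclicity, connectivity or forest axiom [8], and with strong connectivity and other properties captured by graph polynomials [9]. Each of these results constrains one relation. Kuang et al. [10] studied axioms on two relations. They proved that two linear orders, or two acyclic relations, are $\#\mathsf P_1$-hard, while a linear order together with a second successor relation is tractable (see also [11]). Our lower bounds start from their theorem on two orders. Zou et al. [12] count graphs with monadic second-order properties under a treewidth bound. We place no such bound on the models.

Amarilli and Ceylan [6] proved that every unbounded homomorphism-closed query on probabilistic graphs is $\#\mathsf P$-hard. There each edge has its own probability, and plain reachability is already hard. To our knowledge, no classification of path queries was known in the symmetric setting.

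Our proofs use several older ideas. Inclusion–exclusion over source components goes back to Robinson [13], and was adapted to WFOMC for acyclic graphs in [8]. The traps of Section 4.4 are modelled on unfounded sets [14] and loops [15] in logic programming. Unions of quotients of a language are classical in the theories of Conway [16] and Polák [17].

## 3. Background

We first fix our conventions for model counting, and then those for graphs. We write $\mathbf 1[\cdot]$ for the indicator of a statement.

### 3.1. WFOMC

All predicates are unary or binary. A *weighting* gives each predicate $R$ two rational numbers $w(R)$ and $\bar w(R)$. The weight of a structure is the product of $w(R)$ over its true ground atoms and $\bar w(R)$ over its false ones. The number $\mathsf{WFOMC}(\phi,n,w,\bar w)$ is the total weight of the models of $\phi$ on $[n]$. Weights that we do not specify equal $1$.

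A *cardinality constraint* compares the number of true atoms of a predicate with a given integer. A *cell* is a truth assignment to all atoms in the single variable $x$.

### 3.2. Data Complexity

The sentence is always fixed. The input consists of $n$ in unary, the weights in binary, and any cardinality constraints. A polynomial-time algorithm in this sense shows in particular that the sentence is *domain-liftable*. A problem is $\#\mathsf P_1$-*hard* if an oracle for it computes, in polynomial time, every $\#\mathsf P$ function with unary input [18].

WFOMC is a polynomial of degree $O(n^2)$ in a fixed number of weights. Its coefficients count the models with prescribed cardinalities. Cardinality constraints can therefore be removed by interpolation [3]. Conversely, hardness with input weights implies hardness with unit weights and input cardinality constraints.

We use two known results. The first combines Skolemization with the elimination of counting quantifiers. We state it in its modular form, which is also the form used in [5, Lemma 2].

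**Theorem 1** ([2, 3])**.** *For every $\mathbf C^2$ sentence $\phi$ there is a sentence $\forall x\forall y\,\psi$ over a larger vocabulary, with $\psi$ quantifier-free, that has the following property. Given $n$, one can compute in polynomial time weights for the new predicates, cardinality constraints and a number $\lambda_n$. For every structure $\mathcal A$ on $[n]$ over the old vocabulary, the new weights of the expansions of $\mathcal A$ that satisfy $\forall x\forall y\,\psi$ and the constraints, summed and multiplied by $\lambda_n$, give $\mathbf 1[\mathcal A\models\phi]$.*

**Theorem 2** ([10, Theorem 3.5])**.** *There is a two-variable sentence whose WFOMC is $\#\mathsf P_1$-hard when two of its predicates are required to be linear orders.*

### 3.3. Graph Theory

Fix a finite alphabet $\Sigma$, and put $\Sigma_\varepsilon=\Sigma\cup\{\varepsilon\}$. A *graph* is a finite set of vertices together with a set of directed edges $(x,a,y)$, where $a\in\Sigma_\varepsilon$. Loops are allowed, and subgraphs need not be induced. A *walk* may repeat vertices and edges, and may have length zero. Its *label* is the concatenation of its edge labels. We use the same symbol for a walk and its label. A single vertex is strongly connected, and the empty graph is not.

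Put $\mu(H)=(-1)^k$ if $H$ is a disjoint union of $k\ge0$ strongly connected graphs, and $\mu(H)=0$ otherwise. Thus $\mu$ is multiplicative over disjoint unions and ignores loops. It vanishes exactly when some edge lies on no closed walk.

Write $H|_X$ for the subgraph induced by $X$. Every nonempty graph $H$ satisfies

$$\sum_{\substack{X\subseteq V(H)\\ \text{no edge enters }X\text{ from outside}}}\mu(H|_X)=0.\tag{1}$$

Indeed, the nonzero terms are those where $X$ is a union of source strong components, and $H$ has at least one such component.

## 4. Approach

After defining the logic, we show how to sum products of $\mu$ over nested subgraphs (Lemma 1). We then prove that non-crossing languages give rise to nested subgraphs (Lemmas 2–5), and express path queries in terms of them (Lemmas 6 and 7). These steps give the algorithm (Theorem 3). The lower bounds come last.

### 4.1. Regular Path Axioms

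Let $\mathcal L$ be a finite set of regular languages over $\Sigma$. The vocabulary contains a binary predicate $R_a$ for each $a\in\Sigma_\varepsilon$, and possibly other predicates. The graph of a structure has an edge $(x,a,y)$ whenever $R_a(x,y)$ holds. Making $R_\varepsilon$ empty gives the usual semantics of regular path queries.

**Definition 1.** The logic $\mathbf C^2[\mathcal L]$ extends $\mathbf C^2$ with two *path operators* for each $L\in\mathcal L$. They apply to any formula $\phi$ of $\mathbf C^2[\mathcal L]$ with at most one free variable.

- $\mathsf{From}_L[\phi](x)$ holds if some walk with label in $L$ leads from an element satisfying $\phi$ to $x$.
- $\mathsf{To}_L[\phi](x)$ holds if some walk with label in $L$ leads from $x$ to an element satisfying $\phi$.

**Definition 2.** For words $e,f$, write $e\rhd f$ if there are $L\in\mathcal L$ and words $u,v$ such that

$$u\,e^+\,v\subseteq L\qquad\text{and}\qquad u\,\{e,f\}^*f\{e,f\}^*\,v\;\cap\;L=\emptyset .$$

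We call $(u,v)$ the *context*. The set $\mathcal L$ is *crossing* if $e\rhd f$ and $f\rhd e$ for some $e,f$.

Note that $e\rhd f$ forces $f\ne\varepsilon$. Both words of a crossing are therefore nonempty.

**Example 1.** The set $\{a^*b^*\}$ is crossing: the context $(\varepsilon,a)$ gives $a\rhd b$, and $(b,\varepsilon)$ gives $b\rhd a$. So is $\{(ab)^*\}$: the context $(\varepsilon,\varepsilon)$ gives $ab\rhd ba$, and $(a,b)$ gives $ba\rhd ab$.

### 4.2. Counting with Nested Subgraphs

Let $c:V\to[k]$ assign cells to vertices, with $n_i$ vertices in cell $i$. Let $G$ be a graph on $V$, and let $C$ be a graph with vertices in $[k]$. We write $G[C]$ for the part of $G$ lying *over* $C$. It consists of the vertices $x$ with $c(x)\in V(C)$, and the edges $(x,a,y)$ for which $(c(x),a,c(y))$ is an edge of $C$.

Suppose that rational numbers $\omega_{ij}(A,B)=\omega_{ji}(B,A)$ are given for $i,j\in[k]$ and $A,B\subseteq\Sigma_\varepsilon$. For a loopless graph $G$, let $\omega(G)$ be the product of $\omega_{c(x)c(y)}(A,B)$ over all unordered pairs of distinct vertices $x,y$. Here $A$ is the set of labels from $x$ to $y$, and $B$ is the set of labels from $y$ to $x$. For a list $\mathcal C$ of graphs, possibly with repetitions, define

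$$F_{\mathcal C}(\mathbf n)=\sum_{G}\omega(G)\prod_{C\in\mathcal C}\mu(G[C]),$$

where $G$ ranges over the loopless graphs on $V$. Call $\mathcal C$ *laminar* if, of any two members that share a vertex, one is a subgraph of the other.

**Lemma 1.** *For fixed $k$ and a fixed laminar list $\mathcal C$, the value $F_{\mathcal C}(\mathbf n)$ is computable in time polynomial in $|V|$ and the size of $\omega$.*

*Proof.* We use induction on the length of $\mathcal C$. Put $r_{ij}=\sum_{A,B}\omega_{ij}(A,B)$. For the empty list, $F_{\mathcal C}$ is a product of powers of the $r_{ij}$.

Otherwise choose a maximal member $C$. Let $\mathcal C_1$ list the members contained in $C$, and let $\mathcal C_2$ list the others, which share no vertex with $C$. Split $\mathbf n=\mathbf n'+\mathbf n''$ into its coordinates inside and outside $V(C)$. Then

$$F_{\mathcal C}(\mathbf n)=F_{\mathcal C_1}(\mathbf n')\,F_{\mathcal C_2}(\mathbf n'')\prod_{i,j}r_{ij}^{\,n'_in''_j}.$$

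Induction handles $\mathcal C_2$. We may thus assume that $\mathcal C=\mathcal C_1$ and that every vertex lies over $C$. Let $\mathcal C'$ be $\mathcal C$ with one copy of $C$ removed.

For $V\neq\emptyset$, apply (1) to $G[C]$, multiply by $\omega(G)\prod_{C'\in\mathcal C'}\mu(G[C'])$, and sum over $G$. Consider the term of a set $X$, and let $C'\in\mathcal C'$. No edge of $G[C']$ enters $X$, since $C'\subseteq C$. If an edge of $G[C']$ leaves $X$, then $\mu(G[C'])=0$. If none does, then $\mu(G[C'])$ factors over $X$ and $V\setminus X$. Hence

$$0=\sum_{\mathbf m\le\mathbf n}\ \prod_i\binom{n_i}{m_i}\;F_{\mathcal C}(\mathbf m)\,F_{\mathcal C'}(\mathbf n-\mathbf m)\prod_{i,j}\tilde r_{ij}^{\;m_i(n_j-m_j)}.$$

Here $\tilde r_{ij}$ sums $\omega_{ij}(A,B)$ over those $A,B$ for which no $(j,b,i)$ with $b\in B$ lies in $C$, and no $(i,a,j)$ with $a\in A$ lies in a member of $\mathcal C'$.

The term $\mathbf m=\mathbf n$ equals $F_{\mathcal C}(\mathbf n)$, and $F_{\mathcal C}(\mathbf 0)=1$. So this recurrence computes $F_{\mathcal C}$ from $F_{\mathcal C'}$. There are polynomially many values, each of polynomial bit length. □

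### 4.3. Live Walks

Fix $L\in\mathcal L$. For a language $X$ and a word $w$, put $X\cdot w=\{v: wv\in X\}$. Let $\Lambda$ be the finite set of all unions of quotients $L\cdot u$, including the empty union. The maps $X\mapsto X\cdot w$ send $\Lambda$ to itself and distribute over unions.

A *labelling* of a graph $G$ is a map $V(G)\to\Lambda$. Labellings are ordered by pointwise inclusion. A labelling $\sigma$ is a *solution* if $\sigma(x)\cdot a\subseteq\sigma(y)$ for every edge $(x,a,y)$. The least solution above a labelling $s$ is

$$\mathrm{cl}(s)(y)=\bigcup\{s(x)\cdot w: x\in V(G),\ w\text{ is a walk from }x\text{ to }y\}.$$

If $s$ equals $L$ on the elements satisfying $\phi$ and $\emptyset$ elsewhere, then

$$\mathsf{From}_L[\phi](y)\iff\varepsilon\in\mathrm{cl}(s)(y).\tag{2}$$

Being a solution is expressible with two variables. The difficulty is to enforce that a solution is the least one.

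**Definition 3.** A *pair* $(\sigma,\tau)$ consists of two solutions with $\sigma\le\tau$. A walk $w$ from $x$ to $y$ is *live* for the pair if $\tau(x)\cdot w\not\subseteq\sigma(y)$, and *dead* otherwise. A subgraph is *live* if all its walks are live. The subgraph $G(\sigma,\tau)$ consists of the vertices where $\sigma\ne\tau$ and the live edges.

Since $\sigma$ and $\tau$ are solutions, a walk with a dead subwalk is dead. It follows that $G(\sigma,\tau)$ is indeed a subgraph, and that it contains every live walk.

Fix $m\ge1$ such that $w^m$ is idempotent in the syntactic monoid of every language in $\mathcal L$, for every word $w$. Replacing a factor $w^m$ by $w^{mk}$ with $k\ge 1$ then never affects membership in these languages.

**Lemma 2.** *Let $(\sigma,\tau)$ be a pair, and let $e,f$ be closed walks at a vertex $y$. If every power of $e$ is live and at least one of $ef$ and $fe$ is dead, then $e^m\rhd f^m$.*

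*Proof.* Choose $v\in(\tau(y)\cdot e^m)\setminus\sigma(y)$. As $\tau(y)$ is a union of quotients, some $u$ satisfies $e^mv\in L\cdot u\subseteq\tau(y)$. We use the context $(ue^m,e^mv)$. Since $ue^mv\in L$, all positive powers of $e^m$ are accepted in this context.

Let $w$ be a product of $e^m$ and $f^m$ that uses $f^m$. The closed walk $e^mwe^m$ contains both $ef$ and $fe$, so it is dead. Hence $L\cdot(ue^mwe^m)\subseteq\sigma(y)$, and $ue^mwe^mv\notin L$. □

The operator $\mathsf{To}_L$ is the operator $\mathsf{From}$ for the reversed language on the reversed graph. We call a pair of that kind a *backward pair* on $G$, and read its live walks and subgraphs in $G$ by reversing them again. Definition 2 and $\mu$ are invariant under reversal. So Lemma 2, and everything below, also applies to backward pairs.

**From here to the end of Section 4.5, $\mathcal L$ is not crossing.**

**Lemma 3.** *Let $(\sigma_1,\tau_1)$ and $(\sigma_2,\tau_2)$ be forward or backward pairs on a graph $G$, for any languages in $\mathcal L$. Let $P_i$ be a strong component of $G(\sigma_i,\tau_i)$ that is live for the $i$-th pair. If $P_1$ and $P_2$ share a vertex, then one is a subgraph of the other.*

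*Proof.* Suppose that they share $y$ and that neither contains the other. Then $P_1$ has a closed walk $e$ at $y$ that uses an edge outside $P_2$. Likewise, $P_2$ has a closed walk $f$ at $y$ that uses an edge outside $P_1$.

A closed walk at $y$ that is live for the $i$-th pair lies in $P_i$. So $f$ is dead for the first pair, and $e$ is dead for the second. Lemma 2 gives $e^m\rhd f^m$ and $f^m\rhd e^m$, a contradiction. □

Call $(\sigma,\tau)$ a *cover* if $\sigma<\tau$ and no solution lies strictly between them.

**Lemma 4.** *If $(\sigma,\tau)$ is a cover, then $G(\sigma,\tau)$ is strongly connected and live.*

*Proof.* We first prove the following claim.

$(*)$ *For any live walks $p$ and $q$ there is a walk $r$ such that $prq$ is a live walk.*

Let $p$ lead from $x_0$ to $x$, and let $q$ lead from $y$ to $y_1$. Put $X=\tau(x_0)\cdot p$. The labelling

$$z\mapsto\sigma(z)\cup\bigcup\{X\cdot r: r\text{ is a walk from }x\text{ to }z\}$$

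is a solution. It is strictly above $\sigma$ and at most $\tau$, so it equals $\tau$. Now $\tau(y)\cdot q\not\subseteq\sigma(y_1)$, while $\sigma(y)\cdot q\subseteq\sigma(y_1)$. Hence $X\cdot rq\not\subseteq\sigma(y_1)$ for some walk $r$ from $x$ to $y$. This proves $(*)$. Taking $p$ and $q$ of length zero gives strong connectivity.

Next, let $p$ be a live walk starting at $x_0$. By $(*)$ there are $r_1,r_2,\dots$ such that every walk $pr_1\cdots pr_ip$ is live. The sets $X_i=\tau(x_0)\cdot(pr_1\cdots pr_i)$ are contained in $\tau(x_0)$ but not in $\sigma(x_0)$. As $\Lambda$ is finite, $X_i=X_j$ for some $i<j$. The closed walk $pr_{i+1}\cdots pr_j$ fixes $X_i$, so all its powers are live. This closed walk begins with $p$. Rotating it gives a closed walk that ends with $p$ and whose powers are also live.

Finally, let $p$ end at $y$ and let $q$ begin at $y$. Suppose that both are live and that $pq$ is dead. Choose closed walks $e,f$ at $y$, all of whose powers are live, such that $e$ ends with $p$ and $f$ begins with $q$. Then $ef$ is dead. Two applications of Lemma 2 give $e^m\rhd f^m$ and $f^m\rhd e^m$, a contradiction. Live walks are therefore closed under concatenation, and $G(\sigma,\tau)$ is live. □

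**Lemma 5.** *Let $(\sigma,\tau)$ be any pair. If all powers of a closed walk $e$ are live, then the subgraph formed by the vertices and edges of $e$ is live.*

*Proof.* Take a chain of covers $\sigma=\sigma_0<\dots<\sigma_t=\tau$. If $e$ were dead for each of them, then $e^t$ would be dead for $(\sigma,\tau)$. So $e$ lies in $G(\sigma_{i-1},\sigma_i)$ for some $i$. By Lemma 4, that subgraph is live for $(\sigma_{i-1},\sigma_i)$. It is then also live for $(\sigma,\tau)$. □

### 4.4. Cancelling Solutions That Are Not Least

Fix a graph $G$, a solution $\tau$, and a labelling $s\le\tau$. Given a subgraph $H$, we ask what can be derived inside $H$ when $\tau$ is assumed everywhere else. Put

$$s_H(y)=\begin{cases}s(y)\cup\bigcup\{\tau(x)\cdot a:(x,a,y)\text{ is an edge of }G\text{ outside }H\}&\text{if }y\in V(H),\\ \tau(y)&\text{otherwise,}\end{cases}$$

and let $\rho_H=\mathrm{cl}(s_H)$. Then $s\le\rho_H\le\tau$ and $G(\rho_H,\tau)\subseteq H$.

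For $y\in V(H)$, only walks inside $H$ are needed to compute $\rho_H(y)$. Any other walk to $y$ has a last edge outside $H$, and whatever it carries across that edge is already included in $s_H$. Consequently:

$$\text{if }H\text{ is a disjoint union of subgraphs }P,\text{ then }\rho_H=\rho_P\text{ on each }V(P).\tag{3}$$

**Definition 4.** A *pattern* is a graph with vertices in $\Lambda^2$ on which the two coordinate projections form a pair, and which is live for that pair. For a subgraph $P$ of $G$, let $\kappa(P)$ be its image under $x\mapsto(\rho_P(x),\tau(x))$, with edge labels kept. A *trap* is a strongly connected subgraph $P$ such that $\kappa(P)$ is a pattern.

There are finitely many patterns, and they do not depend on $G$. A subgraph of a pattern is a pattern. Whether a walk is live depends only on its label and on the values at its ends. So a trap $P$ is live for $(\rho_P,\tau)$, and hence $P=G(\rho_P,\tau)$.

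**Lemma 6.** *(a) A trap exists if and only if $\tau\ne\mathrm{cl}(s)$. (b) Distinct traps $P,P'$ with $\kappa(P)=\kappa(P')$ share no vertex.*

*Proof.* (a) A trap $P$ gives $\mathrm{cl}(s)\le\rho_P<\tau$.

Conversely, suppose that $\mathrm{cl}(s)<\tau$. Choose a cover $(\sigma,\tau)$ with $\mathrm{cl}(s)\le\sigma$, and put $P=G(\sigma,\tau)$. By Lemma 4, $P$ is strongly connected and live. We have $s_P\le\sigma$, so $\rho_P\le\sigma$, and $P$ is also live for $(\rho_P,\tau)$.

The projections form a pair on $\kappa(P)$. Take a closed walk that covers all of $P$. Its image covers $\kappa(P)$, and all powers of the image are live. Lemma 5, applied to the graph $\kappa(P)$, shows that $\kappa(P)$ is a pattern.

(b) Suppose that distinct traps $P,P'$ share a vertex. By Lemma 3 we may assume that $P\subsetneq P'$. Then $s_{P'}\le s_P$, and so $\rho_{P'}\le\rho_P$.

At each $y\in V(P)$ there is a closed walk in $P'$ that uses an edge outside $P$. It is live for $(\rho_{P'},\tau)$ and dead for $(\rho_P,\tau)$. Therefore $\rho_{P'}(y)\subsetneq\rho_P(y)$.

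Choose $y\in V(P)$ with $\rho_P(y)$ minimal under inclusion. Then $(\rho_{P'}(y),\tau(y))$ is a vertex of $\kappa(P')$ but not of $\kappa(P)$. □

For a pattern $\kappa$, call a solution $\rho$ *$\kappa$-admissible for $(s,\tau)$* if $s\le\rho\le\tau$ and the map $x\mapsto(\rho(x),\tau(x))$ sends $G(\rho,\tau)$ into $\kappa$. For such a solution, put $s^\rho=s_{G(\rho,\tau)}$. Note that $s^\rho\le\rho$.

**Lemma 7.** *With $\kappa$ ranging over all patterns,*

$$\mathbf 1[\tau=\mathrm{cl}(s)]=\prod_\kappa\ \sum_{\rho\ \kappa\text{-admissible}}\mu\big(G(\rho,\tau)\big)\,\mathbf 1[\rho=\mathrm{cl}(s^\rho)].\tag{4}$$

*Proof.* Let $\mathcal T_\kappa$ be the set of traps $P$ with $\kappa(P)\subseteq\kappa$. We claim that the factor of $\kappa$ equals $\sum_{\mathcal F}(-1)^{|\mathcal F|}$, where $\mathcal F$ ranges over the families of pairwise vertex-disjoint members of $\mathcal T_\kappa$.

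Given such a family, let $H$ be its union. By (3), $G(\rho_H,\tau)=H$ and $\rho_H$ is $\kappa$-admissible. So $\rho_H$ contributes $(-1)^{|\mathcal F|}$.

Conversely, suppose that $\rho$ contributes a nonzero term. Then $H=G(\rho,\tau)$ is a disjoint union of strongly connected graphs, and $\rho=\rho_H$. By (3), these components belong to $\mathcal T_\kappa$. The two constructions are mutually inverse, which proves the claim.

If $\tau=\mathrm{cl}(s)$, there are no traps and every factor is $1$. Otherwise, choose $\kappa$ minimal under inclusion among the images of traps. Then $\mathcal T_\kappa$ is nonempty, and all its members have image exactly $\kappa$. By Lemma 6(b) they are pairwise disjoint. The factor of $\kappa$ is therefore $(1-1)^{|\mathcal T_\kappa|}=0$. □

The indicators on the right of (4) have the same form as the one on the left, so we can substitute (4) into itself. We show that a bounded number of rounds suffices.

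Let $(s_0,\tau_0),(s_1,\tau_1),\dots$ be the successive arguments along one branch of the substitution. If $s_i(y)\neq\tau_i(y)$, then $\tau_i(y)\subsetneq\tau_{i-1}(y)$ by the definition of $s^\rho$. This in turn gives $s_{i-1}(y)\ne\tau_{i-1}(y)$, because $s_{i-1}\le\tau_i$. Hence $s_h(y)\neq\tau_h(y)$ would give a strict chain of $h+1$ members of $\Lambda$. For $h=|\Lambda|$ we therefore have $s_h=\tau_h$, and the remaining indicators equal $1$.

Let $J$ be the set of sequences of patterns of length $1,\dots,h$. For $j\in J$, let $j^-$ be $j$ without its last entry, and let the empty sequence index $(s,\tau)$. Multiplying out gives

$$\mathbf 1[\tau=\mathrm{cl}(s)]=\sum_{(s_j,\tau_j)_{j\in J}}\ \prod_{j\in J}\mu\big(G(\tau_j,\tau_{j^-})\big).\tag{5}$$

In this sum, $\tau_j$ is $\kappa$-admissible for $(s_{j^-},\tau_{j^-})$, where $\kappa$ is the last entry of $j$. The labelling $s_j$ is the corresponding $s^\rho$ with $\rho=\tau_j$. The set $J$ depends only on $L$.

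### 4.5. The Algorithm

**Theorem 3.** *If $\mathcal L$ is not crossing, then the WFOMC of every sentence $\xi\in\mathbf C^2[\mathcal L]$, with or without cardinality constraints, is computable in polynomial time. In particular, $\mathbf C^2[\mathcal L]$ is domain-liftable.*

*Proof.* We encode a labelling by fresh unary predicates, one for each value.

*Removing the operators.* Process the path operators from the inside out. For $\mathsf{From}_L[\phi]$, introduce labellings $s$ and $\tau$. Require that $s$ is defined from $\phi$ as in (2), and that $\tau$ is a solution above $s$. Replace $\mathsf{From}_L[\phi](x)$ by "$\varepsilon\in\tau(x)$". Treat $\mathsf{To}_L$ by reversal. The models of $\xi$ correspond, bijectively and with equal weights, to the models of the resulting $\mathbf C^2$ sentence in which $\tau=\mathrm{cl}(s)$ for every operator.

Replace each of these conditions by (5), with fresh predicates for the new labellings. Admissibility constrains single vertices and single edges. The value $s_j(y)$ is determined by the labels at $y$ and by which of finitely many kinds of edge enter $y$. So all conditions on the sum in (5) are expressible with two variables.

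We obtain a fixed $\mathbf C^2$ sentence $\phi'$ and a fixed list of pairs. We must sum the weights of the models of $\phi'$, each multiplied by the product of $\mu(G(\sigma,\tau))$ over the listed pairs $(\sigma,\tau)$.

*Passing to cells.* Let $\theta$ be the universal sentence saying that every listed $(\sigma,\tau)$ is a pair and sends $G(\sigma,\tau)$ into its pattern. Apply Theorem 1 to $\phi'$, and conjoin $\theta$ to the result. This changes nothing, since $\theta$ uses only old predicates and follows from $\phi'$. Remove all cardinality constraints by interpolation. Both steps remain valid with the factors $\mu$, which depend only on the old predicates and not on the weights. We are left with a sentence $\forall x\forall y\,\psi$ that implies $\theta$.

Let $K$ be the graph whose vertices are the cells satisfying $\psi(x,x)$. It has an edge $(i,a,j)$ whenever $\theta$ permits an $a$-edge from cell $i$ to cell $j$. Each labelling is a function of the cell. So each listed pair is also a pair on $K$, and

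$$G(\sigma,\tau)=G[K(\sigma,\tau)].$$

Moreover, $K(\sigma,\tau)$ is live, because it maps into a pattern. Let $\mathcal C$ list the strong components of $K(\sigma,\tau)$ for all listed pairs. By Lemma 3, applied to $K$, this list is laminar.

*Summing.* An edge of $K(\sigma,\tau)$ between two different strong components lies on no closed walk. If $G$ has an edge over it, then $\mu(G(\sigma,\tau))=0$. We therefore forbid all such edges. For the remaining graphs, the product of the factors $\mu$ equals $\prod_{C\in\mathcal C}\mu(G[C])$.

Let $z_i$ be the weight of cell $i$. For distinct $x,y$ in cells $i,j$, consider the assignments to the atoms between $x$ and $y$ that satisfy $\psi(x,y)\wedge\psi(y,x)$ and contain no forbidden edge. Let $\omega_{ij}(A,B)$ be the total weight of those with label sets $A$ and $B$. The required sum is

$$\sum_{n_1+\dots+n_k=n}\binom n{n_1,\dots,n_k}\prod_iz_i^{n_i}\;F_{\mathcal C}(n_1,\dots,n_k),$$

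where $k=|V(K)|$. Lemma 1 evaluates it in polynomial time. □

### 4.6. Hardness

We first show that two correlated reachability conditions are hard. Fix a number $N$ of colours. A *system* on $[n]$ consists of a colouring $c:[n]\to[N]$, relations $A,B,D\subseteq[n]^2$, and sets $S_1,S_2\subseteq[n]$. We require that every element is reachable from $S_1$ in $A\cup D$, and from $S_2$ in $B\cup D$. Define the polynomial

$$W_n=\sum_{\text{systems}}(-1)^{|S_1|+|S_2|}\,(\beta-1)^{|B|}\prod_xz_{c(x)}\prod_{(x,y)\in A}(\alpha_{c(x)c(y)}-1)\prod_{(x,y)\in D}(\delta_{c(x)c(y)}-1).$$

**Lemma 8.** *For some fixed $N$, computing the coefficients of $W_n$ from $n$ is $\#\mathsf P_1$-hard.*

*Proof.* Skolemize the sentence of Theorem 2, and let $N$ be its number of cells. For each pair of elements, sum over all atoms between them other than the two orders. The WFOMC becomes an evaluation of the polynomial

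$$Z_n=\sum_{c}\ \sum_{<_1,<_2}\ \prod_xz_{c(x)}\prod_{x<_1y,\ x<_2y}p_{c(x)c(y)}\prod_{x<_1y,\ y<_2x}q_{c(x)c(y)},$$

where $<_1$ and $<_2$ range over the linear orders on $[n]$. It suffices to recover $Z_n$ from $W_n$.

Given a relation $E$ and a set $S$, consider the nonempty sets that avoid $S$ and are closed under $E$-predecessors. There are none exactly when every element is reachable from $S$. Otherwise there is a greatest one, and adding or removing it pairs up the chains of such sets. The indicator that every element is reachable is therefore $\sum(-1)^k$, summed over all chains $X_1\subsetneq\dots\subsetneq X_k$ of such sets with $k\ge0$.

Describe a chain by $\ell(x)=\min\{i:x\in X_i\}$, with $\min\emptyset=\infty$. The conditions on the chain say that $\ell(x)\le\ell(y)$ for all $(x,y)\in E$, and that $\ell=\infty$ on $S$.

Expand both reachability conditions in this way, using functions $\ell_1,\ell_2$ that describe chains of lengths $k_1,k_2$. Summing over $S_1$ and $S_2$ cancels every term in which the value $\infty$ occurs. Summing over $A$, $B$ and $D$ then gives

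$$W_n=\sum_{c,\ell_1,\ell_2}(-1)^{k_1+k_2}\prod_xz_{c(x)}\prod_{\ell_1(x)\le\ell_1(y)}\alpha_{c(x)c(y)}\prod_{\ell_2(x)\le\ell_2(y)}\beta\prod_{\substack{\ell_1(x)\le\ell_1(y)\\ \ell_2(x)\le\ell_2(y)}}\delta_{c(x)c(y)}.$$

Here each $\ell_i$ maps $[n]$ onto $[k_i]$. The last three products range over ordered pairs, including $x=y$.

Each term has total degree at least $n(n+1)/2$ in the variables $\alpha_{ij}$, with equality exactly when $\ell_1$ is injective. The same holds for $\beta$ and $\ell_2$. Keep the terms in which both degrees equal $n(n+1)/2$. They correspond to pairs of linear orders, and have sign $(-1)^{2n}=1$. Substituting $\beta\mapsto1$, $\alpha_{ij}\mapsto q_{ij}$, $\delta_{ij}\mapsto p_{ij}/q_{ij}$ and $z_i\mapsto z_i/p_{ii}$ in them gives the polynomial $Z_n$. □

The polynomial $W_n$ has a fixed number of variables and degree $O(n^2)$. Its coefficients can thus be recovered from its values on a grid of polynomial size.

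**Theorem 4.** *If $\mathcal L$ is crossing, then some sentence of $\mathbf C^2[\mathcal L]$ with two unnested path operators has $\#\mathsf P_1$-hard WFOMC, with the weights given as input.*

*Proof.* Let $(L_1,u_1,v_1)$ witness $e\rhd f$, and let $(L_2,u_2,v_2)$ witness $f\rhd e$. Form an oriented tree $T$ by attaching six directed paths to a centre $o$.

- Four paths lead into $o$. They start at vertices $g_A,g_B,b_1,b_2$ and spell $e$, $f$, $u_1e$, $u_2f$, respectively.
- Two paths lead out of $o$. They end at vertices $t_1,t_2$ and spell $ev_1$, $fv_2$, respectively.

Our sentence partitions the domain by unary predicates $P_p$, for $p\in V(T)$. For each edge $(p,a,p')$ of $T$, it says that the $a$-edges from $P_p$ to $P_{p'}$ form a bijection. It forbids all other non-silent edges. Since $T$ is a tree, a domain of size $|V(T)|\,n$ then splits into $n$ copies of $T$.

The sentence also colours the elements with $N$ colours, constant on each copy. It allows silent edges only from $P_o$ to $P_{g_A}$, to $P_{g_B}$, and to $P_o$. These three kinds of silent edge represent arbitrary relations $A$, $B$ and $D$ between the copies. Finally, for $i=1,2$, it has a unary predicate $S_i\subseteq P_{b_i}$ and the conjunct

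$$\forall x\,\big(P_{t_i}(x)\to\mathsf{From}_{L_i}[S_i](x)\big).$$

A walk from a copy of $b_1$ to a copy of $t_1$ has label $u_1ewev_1$. Here $w$ has one factor $e$ for each $A$-step, one factor $f$ for each $B$-step, and nothing for a $D$-step. This label belongs to $L_1$ exactly when there is no $B$-step. The first conjunct thus says that every copy is reachable from $S_1$ in $A\cup D$. The second says the same of $S_2$ and $B\cup D$.

Give $S_1$ and $S_2$ weight $-1$. Define auxiliary predicates for the centres of each colour, and for the silent edges of each kind between each pair of colours. Give them the weights that appear in $W_n$. There are $(|V(T)|\,n)!/n!$ ways to arrange the domain into copies of $T$. So the WFOMC equals this number times $W_n$, and Lemma 8 applies. □

**Remark 1.** Silent edges can be avoided in two cases. First, the languages may have a common *neutral letter*, meaning one whose insertion or deletion never affects membership. That letter can replace $\varepsilon$. Second, $e$ and $f$ may be single letters. Then we drop the paths from $g_A$ and $g_B$, make $A,B,D$ auxiliary predicates on the centres, and require $R_e=A\cup D$ and $R_f=B\cup D$ there.

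**Theorem 5** (Dichotomy)**.** *Let $\mathcal L$ be a finite set of regular languages, and let the weights be part of the input. If $\mathcal L$ is not crossing, then every sentence of $\mathbf C^2[\mathcal L]$ has polynomial-time WFOMC. Otherwise some sentence of $\mathbf C^2[\mathcal L]$ has $\#\mathsf P_1$-hard WFOMC. Given automata for $\mathcal L$, one can decide which case holds.*

*Proof.* By Theorems 3 and 4, only decidability remains. Compute a morphism from $\Sigma^*$ onto a finite monoid that recognises every language in $\mathcal L$. The conditions of Definition 2 depend only on the images of $e,f,u,v$, so they can be checked by exhaustive search. □

### 4.7. A Single Hard Query

Theorem 4 uses a first-order sentence to prepare the graph. For a suitable language, the query can do this itself.

**Theorem 6.** *There are an alphabet $\Gamma$ and a regular language $L\subseteq\Gamma^*$ for which the following problem is $\#\mathsf P_1$-hard. The input is $n$ in unary and a rational $p_g\in(0,1)$ for each $g\in\Gamma$. Every edge $(x,g,y)\in[n]\times\Gamma\times[n]$ is present independently with probability $p_g$. The output is the probability that some walk has its label in $L$.*

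*Proof.* Take $N$ from Lemma 8. For $i,j\in[N]$, the alphabet contains

- *ordinary letters* $a_{ij}$, $d_{ij}$ and $b$;
- *in-markers* $c_i$, $r$, $\mathsf s_1$, $\mathsf s_2$;
- *out-markers* $\bar c_i$, $\bar r$, $\mathsf t_1$, $\mathsf t_2$.

Let $\Gamma_A$ be the set of all $a_{ij}$, and $\Gamma_D$ the set of all $d_{ij}$. The language $L$ consists of

1. the words $c_i\bar r$ and $r\bar c_i$, and the words $c_i\bar c_j$ with $i\ne j$;
2. the words $c_kg$ and $g\bar c_l$, for $g\in\{a_{ij},d_{ij}\}$, $k\ne i$ and $l\ne j$;
3. the words in $\mathsf s_1(\Gamma_A\cup\Gamma_D)^*\mathsf t_1$ and in $\mathsf s_2(\{b\}\cup\Gamma_D)^*\mathsf t_2$.

Let $U$ be the total weight of the graphs with no walk labelled in $L$, where each $g$-edge has weight $w_g$. The probability that there is no such walk is $U\prod_g(1-p_g)^{n^2}$, evaluated at $w_g=p_g/(1-p_g)$. Interpolation therefore recovers the polynomial $U$.

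Now give every marker other than the $c_i$ weight $-1$. Give $a_{ij}$, $d_{ij}$ and $b$ the weights $\alpha_{ij}-1$, $\delta_{ij}-1$ and $\beta-1$.

Say that a vertex *carries* an in-marker if it has an incoming edge with that label, and an out-marker if it has such an outgoing edge. The query depends on marker edges only through what each vertex carries. Summing over those edges, carrying $g$ contributes $(1+w_g)^n-1$, independently for each vertex and marker. This equals $-1$ when $w_g=-1$.

A vertex that carries no $c_i$ is free to carry $\bar r$ or not, and the two choices cancel. The same happens with $r$ at a vertex that carries no $\bar c_i$. By item 1, in the remaining terms each vertex carries $c_i$ and $\bar c_i$ for exactly one $i$. Call this its colour. Its weight is $z_i=1-(1+w_{c_i})^n$.

By item 2, edges labelled $a_{ij}$ or $d_{ij}$ may run only from colour $i$ to colour $j$. So the ordinary edges describe relations $A$, $B$ and $D$.

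For $k=1,2$, let $S_k$ be the set of vertices that carry $\mathsf s_k$. By item 3, the vertices that carry $\mathsf t_k$ form an arbitrary subset of those unreachable from $S_k$ in the corresponding relation. Their alternating sum is the indicator that every vertex is reachable.

Thus $U=W_n$ under this substitution. Distinct positive values of $w_{c_i}$ give distinct values of $z_i$, so we can interpolate $W_n$ and apply Lemma 8. □

## 5. Applications

We give a syntactic family of tractable languages, followed by some uses of it.

### 5.1. Languages over a Chain of Alphabets

A *group language over* $\Sigma'\subseteq\Sigma$ is a subset of $\Sigma'^*$ accepted by a deterministic automaton over $\Sigma'$ in which every letter permutes the states. Examples are $\Sigma'^*$ itself, and the languages obtained from it by congruences on the numbers of letters.

**Proposition 1.** *Let $\Sigma_1\subseteq\dots\subseteq\Sigma_d=\Sigma$. Suppose that each language in $\mathcal L$ is a finite union of products $w_0K_1w_1\cdots K_rw_r$, where the $w_j$ are words and each $K_j$ is a group language over some $\Sigma_i$. Then $\mathcal L$ is not crossing.*

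*Proof.* Let the *level* of a word be the least $i$ such that it lies in $\Sigma_i^*$. We show that if $e\neq\varepsilon$ and $e\rhd f$, then $e$ has smaller level than $f$. This rules out a crossing.

Let $L,u,v$ witness $e\rhd f$. For large $t$, factor $ue^tv$ according to one of the products in $L$. The factor belonging to some $K_j$ contains one of the $t$ copies of $e$ entirely. If $K_j$ is over $\Sigma_i$, then $e\in\Sigma_i^*$.

Suppose that also $f\in\Sigma_i^*$. Some positive power of $f$ then acts as the identity in the automaton for $K_j$. Inserting that power after the copy of $e$ gives a word of $L$, contrary to Definition 2. □

This covers every regular language over a single letter, since such a language is a finite union of words and sets $a^i(a^j)^*$.

### 5.2. Combinatorics on Graphs

Make $R_\varepsilon$ empty, and consider

$$\exists^{=1}x\,\mathit{Root}(x)\ \wedge\ \forall x\,\mathsf{From}_{a^*}[\mathit{Root}](x).$$

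For symmetric irreflexive $R_a$, this counts each connected graph $n$ times. The constraint $|R_a|=2n-2$ then gives the tree axiom of [5]. For directed graphs, adding $\forall x\,\mathsf{To}_{a^*}[\mathit{Root}](x)$ gives the strong connectivity axiom of [9].

Proposition 1 allows much more to be imposed at once. For example, we can count digraphs with $a$-edges and $b$-edges in which all of the following hold: the whole graph is strongly connected; every marked vertex reaches the root by an $a$-walk of even length; and every vertex is reached from the root by a walk whose number of $b$-edges is divisible by three. Any $\mathbf C^2$ sentence relating the two kinds of edge may be added.

### 5.3. Recursive Probabilistic Models

Consider the program

$$\mathit{Smokes}(x)\leftarrow\mathit{Stress}(x),\qquad \mathit{Smokes}(y)\leftarrow\mathit{Smokes}(x)\wedge\mathit{CloseFriend}(x,y).$$

Its least-model semantics is $\mathit{Smokes}=\mathsf{From}_{a^*}[\mathit{Stress}]$, where $R_a=\mathit{CloseFriend}$. Suppose that a rumour starts at the smokers and spreads along both close friendships and acquaintances $R_b$. The people who hear it are given by $\mathsf{From}_{(a+b)^*}[\mathit{Smokes}]$.

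Theorem 3 and the usual reduction to WFOMC [2] give polynomial-time inference for this model, even when two-variable Markov logic formulas correlate all its predicates. If the rumour spreads only along $R_b$, the languages become $\{a^*,b^*\}$. That set is crossing, so no such guarantee holds for the whole logic unless $\#\mathsf P_1\subseteq\mathsf{FP}$.

## 6. Discussion

Theorem 5 classifies logics rather than individual sentences, and a crossing set still has many easy sentences. In particular, we have not classified the languages that are tractable when only one path operator may occur. Theorem 6 shows that hard cases remain under that restriction.

The upper bound holds with or without silent edges. The general lower bound uses them, because it needs one pair of elements to matter to both reachability conditions. Without silent edges, Remark 1 gives the same dichotomy for languages with a common neutral letter. We make no such claim for all languages. We also leave open queries that mix forward and backward steps within one walk, and non-linear Datalog. In the latter, the update rules need not distribute over unions, which Lemma 4 requires.

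Finally, we have not implemented the algorithm. Expansion (5) introduces a very large constant number of cells, and this number governs the degree of the running time. Many patterns are redundant for a given language, and a practical implementation would have to discard them.

## 7. Conclusion

We determined which finite sets of regular path queries can be added to $\mathbf C^2$ while keeping WFOMC in polynomial time, when queries may be repeated, silent edges are available, and the weights are part of the input. Unless $\#\mathsf P_1\subseteq\mathsf{FP}$, they are exactly the sets that are not crossing. We also showed that a single regular path query can be $\#\mathsf P_1$-hard under symmetric edge probabilities.
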